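# The Exact Low-Temperature Cost of Constrained Langevin Algorithms with L-mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin algorithms add Gaussian noise to stochastic gradient steps, and for non-convex optimization they are run at a large inverse temperature $\beta$. For polyhedral constraints and L-mixing data, Zheng and Lamperski bounded the bias at step size $\eta$ by $O(e^{\beta\ell R^2/2}\sqrt{\eta\log(1/\eta)})$ in 1-Wasserstein distance. We determine exactly how far this exponential dependence can be reduced on bounded polyhedra. Suppose that the $q$th moment of the data and their L-mixing sum of order $m$ are bounded, and set $\gamma=m(1-1/q)$. For every smooth mean loss of critical depth $H>0$, the best bias constant over this class of data is $e^{\beta H/(2\gamma)+o(\beta)}$, and the number of iterations required is $e^{(1+1/\gamma)\beta H+o(\beta)}$. Under the assumptions of Zheng and Lamperski, the optimal exponent of the bias constant is therefore $\ell R^2/16$ in place of $\ell R^2/2$, and that of the iteration count is $\ell R^2/4$ in place of $5\ell R^2/4$. No step size schedule improves the latter. An extra exponential cost remains for bounded data, where it is caused by dependence alone.

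## 1 Introduction

Langevin algorithms are a standard tool for sampling and non-convex learning. Their target, the Gibbs distribution, concentrates near the global minimizers of the loss only when the inverse temperature $\beta$ is large. The dependence on $\beta$ therefore dominates their guarantees. One exponential factor is unavoidable, because the underlying diffusion must cross energy barriers. Known guarantees contain a second one, because they require an exponentially small step size. This paper asks how much of the second factor is real when the gradients are computed from dependent data.

**Related Work.** Non-asymptotic bounds for non-convex losses were given in [2] for IID data and in [3] for L-mixing data. Projected algorithms were analyzed in [4, 5]. Zheng and Lamperski [1] treat polyhedral constraints and L-mixing data together. They prove a bound of the form
$$W_1(\mathcal L(x_k),\pi)\le c'e^{-a\eta k}+c''\sqrt{\eta\log(1/\eta)},$$
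with $c',c''=O(e^{\beta\ell R^2/2})$ and $1/a=O(\beta e^{\beta\ell R^2/4})$. Here $\ell$ is the smoothness constant and $R$ is the radius of non-convexity. The data enter the constants only through a second moment and a second-order mixing sum. In these analyses, and in those based on log-Sobolev inequalities [6], the bound on the bias grows with the relaxation time of the diffusion. The exponential order of that relaxation time is classical [7, 8].

Less is known about lower bounds on the bias. It is well understood that heavy-tailed noise crosses barriers by single large jumps [9, 10]. Paulin and Whalley [11] use rare IID spikes to show that the order $\sqrt\eta$ is sharp in $W_2$ for a Gaussian target under a variance bound. Lower bounds in the mixing time of Markovian data are given in [12] for stochastic gradient descent on a quadratic loss. Our examples adapt the rare-spike idea to dependent data. To our knowledge, the exponential order of the bias and of the iteration count under dependent data has not been determined before.

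The upper bound uses a principle known for finite Markov chains: small *relative* errors in the transition probabilities barely change the stationary law, however slowly the chain mixes [13, 14]. We prove a time-inhomogeneous version using coupling by change of measure [15] and Stein's interpolation argument [16]. Our tail bound for the data is related to the Nagaev inequalities of [17]. Its proof combines coupling as in [18] with a dyadic induction as in [19].

**Contributions.** We prove upper and lower bounds whose exponents match for each individual mean loss. The constant of [1] can be replaced by its eighth root, up to polynomial factors, and its exponent cannot be lowered further.

The obstruction is a burst of data that carries the iterate into a wrong well. The assumptions allow such bursts at rate $\eta^\gamma$ per unit of diffusion time, and the algorithm needs time $e^{\beta H}$ to recover from each one. The main work is to show that nothing worse can happen. We also show that varying step sizes do not improve the worst case, and that a single bounded L-mixing stream can defeat every inverse-polynomial step size.

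## 2 Problem Setup

### 2.1 Notation and terminology

The Euclidean norm is $|\cdot|$, the law of $x$ is $\mathcal L(x)$, and $W_p$ is the $p$-Wasserstein distance. We write $\lambda(g)=\int g\,d\lambda$ and $\operatorname{osc}g=\sup g-\inf g$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_1$ is the norm of $L^1(\pi)$, where $\pi$ is defined below.

Throughout, $K\subset\mathbb R^n$ is a bounded polyhedron with non-empty interior and diameter $D$. Its projection is $\Pi_K$ and its Skorokhod map is $\mathcal S$. By [20] and [1, Theorem 9], there is a constant $L_K$ such that all càdlàg inputs starting in $K$ satisfy
$$\sup_{s\le t}|\mathcal S(y)_s-\mathcal S(y')_s|\le L_K\sup_{s\le t}|y_s-y'_s|.\tag{1}$$

### 2.2 Constrained Langevin algorithm

We study the iteration
$$x_{k+1}=\Pi_K\Big(x_k-\eta\nabla_xf(x_k,z_k)+\sqrt{2\eta/\beta}\,\hat w_k\Big).\tag{2}$$
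The $\hat w_k$ are IID standard Gaussian vectors. The noise, the data $(z_k)$ and the initial point $x_0\in K$ are independent. The mean loss is $\bar f(x)=\mathbb Ef(x,z_0)$, and the target $\pi$ has density proportional to $e^{-\beta\bar f}$ on $K$. We set
$$\xi(x,z)=\nabla_xf(x,z)-\nabla\bar f(x),\qquad\Lambda=\log(1/\eta).$$

### 2.3 L-mixing processes

Let $z_k$ take values in a Euclidean space and be adapted to an increasing family of $\sigma$-algebras $\mathcal F_k$. Let $\mathcal F_k^+$ be a decreasing family with $\mathcal F_k^+$ independent of $\mathcal F_k$. Define
$$\mathcal M_q=\sup_k\|z_k\|_q,\qquad\psi_m(\tau)=\sup_{k\ge\tau}\big\|z_k-\mathbb E[z_k\mid\mathcal F^+_{k-\tau}]\big\|_m,\qquad\Psi_m=\sum_{\tau\ge0}\psi_m(\tau).$$
The process is *L-mixing* [21] if $\mathcal M_m$ and $\Psi_m$ are finite for all finite $m\ge1$.

### 2.4 Assumptions

Fix $\ell,\sigma>0$ and $2\le m\le q\le\infty$ with $m<\infty$, and put
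$$\gamma=m(1-1/q)\ge1.$$
Given $\bar f$, a pair $(f,z)$ with mean loss $\bar f$ is *admissible* if:

- $\nabla_xf$ is $\ell$-Lipschitz in $x\in K$ and in $z$;
- $z$ is stationary and L-mixing, with $\Psi_m\le\sigma$ and $\mathcal M_q\le\sigma$.

The constants of [1] are uniform over the class $m=q=2$, for which $\gamma=1$. Bounded data correspond to $q=\infty$.

Let $G>0$ bound $|\nabla\bar f|$ on $K$. Let $h(x,y)$ be the infimum, over paths in $K$ from $x$ to $y$, of the maximum of $\bar f$ along the path. The *critical depth* is
$$H=\max_{x,y\in K}\big[h(x,y)-\max\{\bar f(x),\bar f(y)\}\big]\le GD.$$
The maximum exists because $h$ is Lipschitz.

A point $x$ is *stationary* if $-\nabla\bar f(x)$ lies in the normal cone of $K$ at $x$. The general lower bound uses the following condition.

**(L)** $H>0$, the Lipschitz constant of $\nabla\bar f$ is strictly less than $\ell$, and the values of $\bar f$ at stationary points contain no interval. If $q=\infty$, then also $\sigma\ge\sigma_0$, for a constant $\sigma_0=\sigma_0(K,\ell,G)$ fixed in the proof.

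The requirement on stationary values holds for every $C^n$ loss, by Sard's theorem on each face of $K$.

Positive constants $C,c$ may change from line to line. They depend only on $K,\ell,G,m,q,\sigma$, and in the lower bounds also on $\bar f$ and the fixed exponents $\theta,\theta'$. All proofs take $\beta$ above a threshold with the same dependence.

## 3 Main results

### 3.1 Convergence of the law of the iterates

**Theorem 1.** *There are constants $C,\beta_0$ such that, for every admissible pair, all $\beta\ge\beta_0$, all $\eta\le1/4$ and all $k\ge0$,*
$$W_1(\mathcal L(x_k),\pi)\le4De^{-a\eta k}+\beta^C\sqrt{\eta\Lambda}+\beta^C\Lambda^{2\gamma+2}e^{\beta H}\eta^\gamma,\qquad a=\beta^{-C}e^{-\beta H}.$$

The last term becomes small near $\eta=e^{-\beta H/\gamma}$. The next theorem shows that this threshold is real.

**Theorem 2.** *Assume (L). There is $\varepsilon_0>0$ such that the following hold for every $\theta\in(0,H)$ and all large $\beta$.*

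*(a) If $e^{-\beta\theta/\gamma}\le\eta\le1/4$, then some admissible pair has $\liminf_kW_1(\mathcal L(x_k),\pi)\ge\varepsilon_0$ from every initial condition.*

*(b) If $\eta\le e^{-\beta\theta/\gamma}$, then with exact gradients and a suitable initial point, $W_1(\mathcal L(x_k),\pi)\ge\varepsilon_0$ for all $k\le e^{\beta\theta}/\eta$.*

Let $c^*(\beta)$ be the least constant such that $\limsup_kW_1(\mathcal L(x_k),\pi)\le c^*(\beta)\sqrt{\eta\Lambda}$ for all $\eta\le1/4$, all admissible pairs and all initial conditions. Let $T^*(\beta,\varepsilon)$ be the least $T$ for which some $\eta\le1/4$ gives $W_1(\mathcal L(x_k),\pi)\le\varepsilon$ for all $k\ge T$, all admissible pairs and all initial conditions.

**Corollary 3.** *Under (L), for every $0<\varepsilon<\varepsilon_0$,*
$$\lim_{\beta\to\infty}\frac{\log c^*(\beta)}\beta=\frac H{2\gamma},\qquad\lim_{\beta\to\infty}\frac{\log T^*(\beta,\varepsilon)}\beta=\Big(1+\frac1\gamma\Big)H.$$

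**Proof of Corollary 3.** Let $y$ be the last term in Theorem 1. It may be replaced by $\min\{D,y\}\le Cy^{1/(2\gamma)}$. If $\Lambda\le\beta^2$, this is at most $\beta^Ce^{\beta H/(2\gamma)}\sqrt\eta$. If $\Lambda>\beta^2$, then $y\le\sqrt\eta$. This bounds $c^*$ from above. Theorem 2(a) with $\eta=e^{-\beta\theta/\gamma}$ and $\theta\uparrow H$ bounds it from below.

For $\theta'>H$, the bound of Theorem 1 tends to zero if $\eta=e^{-\beta\theta'/\gamma}$ and $k\ge e^{\beta\theta'}/\eta$. Conversely, accuracy $\varepsilon$ forces $\eta<e^{-\beta\theta/\gamma}$ by Theorem 2(a), and then $T>e^{\beta\theta}/\eta$ by Theorem 2(b). ∎

To compare with [1], we maximize $H$ over the losses allowed there. The proof is in Appendix C.

**Proposition 4.** *Suppose that $(x-y)^\top(\nabla\bar f(x)-\nabla\bar f(y))\ge\mu|x-y|^2$ for all $x,y\in K$ with $|x-y|\ge R$, where $\mu>0$. Then $H\le\ell R^2/8$. In every dimension, this value is approached by examples that satisfy this hypothesis and the conditions on $\bar f$ in (L).*

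The table lists the resulting exponents on bounded polyhedra, as multiples of $\beta\ell R^2$.

| | Bias constant | $1/a$ | Iterations |
|---|---|---|---|
| From the rates stated in [1] | $1/2$ | $1/4$ | $5/4$ |
| Optimal for the same data ($m=q=2$) | $1/16$ | $1/8$ | $1/4$ |
| Optimal for bounded data ($m=2$, $q=\infty$) | $1/32$ | $1/8$ | $3/16$ |

The value $1/8$ in the middle column is the classical one [8]. Bounded IID data are admissible for every $m$, so Theorem 1 gives them the exponents $0$, $1/8$ and $1/8$. The excess in the last row is therefore due to dependence alone.

Similarly, any *fixed* L-mixing stream is admissible for all finite $m=q$, with $\sigma$ depending on $m$. Its bias constant is thus $e^{o(\beta)}$. The next result shows that this $o(\beta)$ cannot be quantified, and it also covers varying step sizes. It concerns the example
$$K=[-d,d],\qquad f(x,z)=-\tfrac\ell2x^2-\ell(z-\mathbb Ez_0)x,\qquad H=\ell d^2/2.\tag{3}$$
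This example satisfies the assumptions of [1] for $2d<R$, and $H\to\ell R^2/8$ as $2d\to R$.

**Theorem 5.** *Consider (3).*

*(a) Let $\theta\in(0,H)$ and let $\beta$ be large. If $q=\infty$, assume $\sigma\ge4d+6d/\ell$. For every $T\le e^{(1+1/\gamma)\beta\theta}$ and all deterministic step sizes $\eta_0,\dots,\eta_{T-1}\in(0,1]$, some admissible stream gives $W_1(\mathcal L(x_T),\pi)\ge d/4$ from $x_0=d$.*

*(b) Let $\chi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\chi(\beta)=o(\beta)$. There is one two-valued stationary L-mixing stream such that $\liminf_kW_1(\mathcal L(x_k),\pi)\ge d/4$ for all large $\beta$ and all constant step sizes $\eta\in[e^{-\chi(\beta)},1]$.*

### 3.2 Auxiliary processes for the upper bound

Let $w$ be a Brownian motion and $B_t=\sqrt{2/\beta}\,w_t$. The reflected diffusion
$$X=\mathcal S\Big(x+B-\int_0^\cdot\nabla\bar f(X_s)\,ds\Big)$$
is well posed [22] and reversible with respect to $\pi$. Let $P$ be its transition kernel at time $1/\beta$. Put
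$$\omega(u)=u+\sup\{|B_s-B_t|:s,t\le2/\beta,\ |s-t|\le u\}.$$
Comparison with a constant path in (1), and the Brownian modulus of continuity, give
$$|X_t-X_s|\le C\omega(|t-s|)\quad(s,t\le2/\beta),\qquad\|\omega(u)\|_2\le C\sqrt{u\log(1/u)}\quad(u\le\tfrac12).\tag{4}$$

We measure slopes relative to the reciprocal of the Gibbs density. Define
$$V=e^{\beta(\bar f-\min\bar f)},\qquad[u]=\sup_{x\in K}\frac1{V(x)}\limsup_{y\to x}\frac{|u(y)-u(x)|}{|y-x|}.$$
Then $1\le V\le e^{GD\beta}$, $[V]\le G\beta$, and $|u(x)-u(y)|\le[u]\,|x-y|\max_{[x,y]}V$. Also set
$$J_0=\lceil\beta^{4n+4}e^{\beta H}\rceil,\qquad J_1=\lceil\beta^2\rceil J_0,\qquad J_2=\lceil\beta^2\rceil J_1,\qquad\delta=\beta^{-6n-6}.$$

The next four lemmas are proved in Appendices A and B. The key point of the first is that part (c) has no exponential factor.

**Lemma 6.** *We have $\pi(V)\le C\beta^n$, and:*

*(a) $\operatorname{osc}(P^{J_0}g)\le\frac12\operatorname{osc}g$ for all bounded $g$;*

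*(b) $P^jV\le C\beta^{3n}V$ for all $j\ge0$;*

*(c) $\sum_{j\ge1}[P^jg]\le C\beta^{3n+4}$ whenever $|g|\le V$.*

For Markov kernels $Q_i$ and laws $\lambda_j=\lambda_0Q_0\cdots Q_{j-1}$, telescoping gives
$$\lambda_j(g)=\lambda_0(P^jg)+\sum_{i<j}\lambda_i\big((Q_i-P)P^{j-1-i}g\big).\tag{5}$$
Call $Q$ *accurate* if $|(Q-P)u|\le\beta^{-6n-5}[u]V$ whenever $[u]<\infty$.

**Lemma 7.** *If $Q_0,\dots,Q_{j-1}$ are accurate, then $\lambda_j(V)\le C\beta^{3n}\lambda_0(V)$. If also $j\ge J_2$, then $\lambda_j(V)\le C\beta^n$.*

A *block* consists of $N=\lceil1/(\beta\eta)\rceil$ consecutive steps.

**Lemma 8.** *Let $\eta\le\delta^4$. Let $Q$ be the kernel of one block of (2), run with deterministic $\ell$-Lipschitz gradient fields $\nabla\bar f+\xi_k$. Assume $\eta\sum_{k<N}\|\xi_k\|_\infty\le C/\beta$. Then*
$$|(Q-P)u(x)|\le C\,[u]\,V(x)\big(\sqrt{\eta\Lambda}+\Delta(x)\big),\qquad\Delta(x)=\Big\|\max_{k\le N}\Big|\eta\sum_{i<k}\xi_i(X_{i\eta})\Big|\Big\|_2,$$
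*where $X$ starts at $x$.*

**Lemma 9.** *Let $\mathcal G$ be a $\sigma$-algebra independent of the data. Let $y_0,\dots,y_{N-1}\in K$ be measurable with respect to $\sigma(z_t:t<t_0)\vee\mathcal G$. Then*
$$\Big\|\max_{k\le N}\Big|\sum_{i<k}\xi(y_i,z_{t_0+i})\Big|\Big\|_2\le6\ell\sigma\sqrt N.$$

**Proof of Theorem 1.** If $\eta>\delta^4$, the second term exceeds $D$ once $C$ is large. So assume $\eta\le\delta^4$.

*Good data give accurate kernels.* Let $r$ be the power of two with $\delta^4/2<r\eta\le\delta^4$. Call a window $I$ of $r$ consecutive indices *good* if
$$\sup_{x\in K}\Big|\sum_{t\in I}\xi(x,z_t)\Big|\le\delta r\qquad\text{and}\qquad\sum_{t\in I}|z_t|\le(\sigma+1)r.$$
Apply Theorem 13 of Section 4 to $|z|-\mathbb E|z_0|$, and to the coordinates of $\xi(x,\cdot)/\ell$ at the $O(\delta^{-n})$ points of a $\delta/(4\ell)$-net. Since $\xi$ is $2\ell$-Lipschitz in $x$,
$$\mathbb P(I\text{ is not good})\le\beta^C\Lambda^{2\gamma+1}\eta^\gamma.\tag{6}$$

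Cover a block by $\lceil N/r\rceil$ consecutive windows, and suppose that all are good. The bound $|\xi(x,z)|\le\ell(|z|+\sigma)$ verifies the hypothesis of Lemma 8. In the sum defining $\Delta$, freeze $X$ at the start of each window. By (4), a complete window contributes at most $r\eta(\delta+C\omega(\delta^4))$, and an incomplete one at most $Cr\eta$. Hence $\Delta\le C\delta$. Since also $\sqrt{\eta\Lambda}\le C\delta$, the kernel of the block, given the data, is accurate.

*Only recent data matter.* Let
$$s=\min\{\lfloor k/(NJ_2)\rfloor-1,\ \lceil\log_2(1/\eta)\rceil\}.$$
Since $N\le1/\eta$, we have $D2^{-s}\le4De^{-a\eta k}+D\eta$. We may therefore assume $s\ge1$. Consider the $J=(s+1)J_2$ blocks that end at iteration $k$. Let $\mathcal E$ be the event that all their windows are good. There are at most $\beta^C\Lambda e^{\beta H}$ windows, so (6) gives
$$\mathbb P(\mathcal E^c)\le\beta^C\Lambda^{2\gamma+2}e^{\beta H}\eta^\gamma.$$

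*The error on $\mathcal E$.* Let $\lambda_i$ be the law of the iterate after $i$ of these blocks, given the data. Let $\Delta_i$ be the function $\Delta$ of the next block, and put $\tilde\lambda_i=V\lambda_i/\lambda_i(V)$. Take a 1-Lipschitz $g$ with $|g|\le D$. On $\mathcal E$, apply (5) from block $J_2$ onward. Lemmas 6(a), 7 and 8 give
$$|\lambda_J(g)-\pi(g)|\le D2^{-s}+C\beta^n\sum_{i=J_2}^{J-1}[P^{J-1-i}g]\big(\sqrt{\eta\Lambda}+\tilde\lambda_i(\Delta_i)\big).$$

The law $\tilde\lambda_i$ depends only on the data preceding its block. Draw a starting point from it and run $X$, using auxiliary randomness independent of the data. Lemma 9 applies to $y_j=X_{j\eta}$, so
$$\mathbb E\tilde\lambda_i(\Delta_i)\le C\eta\sqrt N\le C\sqrt\eta.$$
By Lemma 6(c), the deterministic weights $[P^jg]$ sum to at most $C\beta^{3n+4}$. Off $\mathcal E$, the error is at most $D$. Taking expectations and then the supremum over $g$ completes the proof. ∎

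### 3.3 Burst processes for the lower bounds

Fix $\eta\in(0,1]$, constants $C_0,c_0>0$, and an integer $r$ with $\eta^{m/q}\le r\eta\le2\eta^{m/q}$. Set
$$b=\frac{C_0}{r\eta},\qquad p=\frac{c_0\eta^m}{2r}\ge\frac{c_0}4\eta^{\gamma+1}.$$
Declare each $t\in\mathbb Z$ a *trigger* independently with probability $p$. Let $\alpha_t\ge0$ be the time since the last trigger at or before $t$. The *burst process* is
$$z_t=\begin{cases}b,&\alpha_t<r,\\2b,&r\le\alpha_t<2r,\\0,&\alpha_t\ge2r.\end{cases}$$

**Lemma 10.** *The burst process is stationary and L-mixing, with*
$$\mathbb P(z_0\ne0)\le c_0\eta^m,\qquad\mathcal M_q\le2C_0c_0^{1/q},\qquad\Psi_m\le8C_0c_0^{1/m}.$$

**Proof of Lemma 10.** We have $\mathbb P(z_0\ne0)\le2rp=c_0\eta^m$ and $b\le C_0\eta^{-m/q}$. This gives the bound on $\mathcal M_q$. Let $\mathcal F_t$ and $\mathcal F_t^+$ be generated by the triggers up to $t$ and after $t$, respectively. The coefficients $\psi(\tau)$ of every order vanish for $\tau\ge2r$, and $z$ is bounded. Hence $z$ is L-mixing and
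$$\Psi_m\le2r\cdot2\|z_0\|_m\le8rb\,c_0^{1/m}\eta=8C_0c_0^{1/m}.\qquad∎$$

Thus $\Psi_m,\mathcal M_q\le\sigma$ for small $c_0$, provided that $\sigma\ge2C_0$ when $q=\infty$.

Next we choose a well. Take two points attaining the maximum that defines $H$, and let $h$ be the value of $h(\cdot,\cdot)$ at this pair. They lie in different components of $\{x\in K:\bar f(x)<h\}$. For each $\beta$, one of these components, $U$, has $\pi(U)\le1/2$. Let $x^*$ be the chosen point in $U$, so that $\bar f(x^*)\le h-H$. Put $U'=U\cap\{\bar f\le h-H/4\}$.

The 1-Lipschitz function $\min\{\operatorname{dist}(x,K\setminus U),H/(4G)\}$ equals $H/(4G)$ on $U'$ and vanishes outside $U$. Therefore
$$\mathbb P(x_k\in U')\ge\tfrac34\quad\Longrightarrow\quad W_1(\mathcal L(x_k),\pi)\ge H/(16G).\tag{7}$$

Below, *with high probability* means with probability tending to one as $\beta\to\infty$, uniformly over the step sizes, indices and starting points allowed. The next two lemmas are proved in Appendix C.

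**Lemma 11.** *Assume (L). There are $\bar\eta,\bar c>0$ with the following property. Fix $\theta\in(0,H)$. Run (2) with a fixed $\ell$-Lipschitz gradient field uniformly within $\eta$ of $\nabla\bar f$, starting within $(H-\theta)/(4G)$ of $x^*$. Then $x_k\in U'$ with high probability in each of these cases:*

*(a) $\eta\le\delta^4$ and $k\eta\le e^{\beta\theta}$;*

*(b) $\eta\le\bar\eta$ and $k\eta\le e^{\bar c\beta}$.*

The *duration* of a set of steps is the sum of their sizes.

**Lemma 12.** *Consider (3) with step sizes in $(0,1]$, and fix $\theta\in(0,H)$. There is $\rho>0$ such that the following holds if $\mathbb Ez_0\le\rho$. Conditionally on a non-negative data sequence, $x_T>0$ with high probability in each of these cases:*

*(a) $x_0=d$ and the total duration is at most $2e^{\beta\theta}$;*

*(b) some interval of steps has duration $s\in(0,2]$ and $z_k\ge2d+3d/(\ell s)$ throughout, and the later steps have duration at most $2e^{\beta\theta}$.*

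**Proof of Theorem 2.** Part (b) follows from Lemma 11(a) and (7), with $x_0=x^*$.

*Construction for (a).* Fix a vertex $v$ of $K$. By scaling a vector in the interior of its normal cone, we obtain $\nu$ such that $\nu^\top(v-x)\ge D|v-x|$ on $K$. Given a target $y\in K$, use the burst process and define
$$f(x,b)=-\frac{\nu^\top x}{r\eta},\qquad f(x,2b)=-\frac{(y-v)^\top x}{r\eta},\qquad f(x,0)=\frac{\bar f(x)-p_1f(x,b)-p_2f(x,2b)}{p_0},$$
where $p_i=\mathbb P(z_0=ib)$. The mean loss is $\bar f$.

For $c_0\le1/8$, all three gradients are bounded by $C/(r\eta)$. Thus a constant $C_0=C_0(K,\ell,G)$ makes the gradient $\ell$-Lipschitz in $z$. Set $\sigma_0=2C_0$. By (L), the field $\nabla_xf(\cdot,0)$ is $\ell$-Lipschitz when $c_0$ is small. It differs from $\nabla\bar f$ by at most $Cc_0\eta^m/(r\eta)\le Cc_0\eta^\gamma$. For small $c_0$ this is at most $\eta$, and the pair is admissible.

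*Effect of a burst.* First ignore the Gaussian noise. In the first phase, $x'=\Pi_K(x+\nu/r)$. The projection inequality $(x+\nu/r-x')^\top(v-x')\le0$ gives
$$|v-x'|^2+(D/r)|v-x'|\le|v-x|\,|v-x'|.$$
Hence $|v-x'|\le(|v-x|-D/r)^+$, and after $r$ steps the iterate is at $v$. The second phase moves it along the segment from $v$ to $y$. With the noise restored, (1) shows that an uninterrupted burst ends within $L_K\sup_{t\le4}|B_t|$ of $y$, wherever it began. This distance tends to zero in probability.

*Steps $\eta\le\bar\eta$.* Take $y=x^*$ and fix $\theta'\in(\theta,H)$. Put $\Theta=e^{\beta\theta'}$ if $\eta\le\delta^4$, and $\Theta=e^{\bar c\beta}$ otherwise. In both cases $p\Theta/\eta\ge c\,\Theta\eta^\gamma\to\infty$.

Let $k\ge\Theta/\eta$. With probability at least $7/8-o(1)$, the last trigger before $k$ occurred between $2r$ and $\Theta/\eta$ steps earlier. Its burst then ends near $x^*$, and all subsequent data up to step $k-1$ equal zero. Condition on the data and apply Lemma 11 with $\theta'$. Then (7) applies.

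*Steps $\eta>\bar\eta$.* Let $y$ maximize $\bar f$ on $K$. For $k\ge2r$, an uninterrupted burst ends exactly at iteration $k$ with probability $p(1-p)^{2r-1}\ge c$. The function $g(x)=(H/(2G)-|x-y|)^+$ therefore has $\mathbb Eg(x_k)\ge c$. It is supported where $\bar f\ge\min\bar f+H/2$, so $\pi(g)\to0$.

Neither lower bound on $W_1$ depends on $\theta$. This defines $\varepsilon_0$. ∎

**Proof of Theorem 5.** Since $\pi((-x)^+)\to d/2$, it suffices in both parts to show that the iterate is positive with high probability.

(a) Fix $\theta'\in(\theta,H)$, let $\Theta=e^{\beta\theta'}$, and use Lemma 12 with $\theta'$. If the total duration is at most $2\Theta$, take $z\equiv0$. Otherwise choose a final stretch of steps with duration in $[\Theta,2\Theta]$. In the following count, steps outside this stretch are assigned size zero.

Let $J$ be the least integer with $2^{-J}T\le\Theta/2$. Then $1\le J\le C\beta$ and $2^{-J}\ge\Theta/(4T)$. For $0\le j\le J$, partition the integers into aligned windows of length $r_j=2^{\lceil j(1-m/q)\rceil}$. These partitions are nested. Let $E_j$ be the union of the level-$j$ windows whose mean step size is at least $2^{-j}$.

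The duration outside $E_J$ is at most $2^{-J}(T+r_J)\le\Theta/2+1$. The set $E_j\setminus E_{j-1}$ is a union of level-$(j-1)$ windows with mean step size below $2^{1-j}$. The duration of $E_0$ is at most $|E_0|$. Hence
$$\Theta/2-1\le\sum_{j=0}^J2^{1-j}|E_j|,$$
and some $j$ has $|E_j|\ge c\,2^j\Theta/\beta$.

Use the burst process with $\eta=2^{-j}$, $r=r_j$ and $C_0=2d+3d/\ell$. For small $c_0$ it is admissible, and $\mathbb Ez_0\le2C_0c_0\le\rho$. A trigger among the $r$ indices preceding a window makes $z\ge b$ on that window. The windows of $E_j$ provide $|E_j|$ distinct such indices, and
$$p|E_j|\ge c\,2^{-j\gamma}\Theta/\beta\ge c\,\Theta^{1+\gamma}T^{-\gamma}/\beta\longrightarrow\infty.$$
So with high probability $z\ge b$ on some window of $E_j$. Its intersection with the stretch contains an interval of duration $s\in[r\eta,2]$. Since $r\eta\le1$, we have $b\ge2d+3d/(\ell s)$, and Lemma 12(b) applies.

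(b) Use Lemma 12 with $\theta=H/2$. Let $\mathbb P(Y\ge y)=e^{-Hy/4}$ for $y\ge0$. Let $(L_t)_{t\in\mathbb Z}$ be IID, distributed as $\lceil e^{\chi(Y)}\rceil$ with probability $p$ and equal to zero otherwise. All moments of $L_0$ are finite, because $\chi(y)=o(y)$. Define
$$z_t=b\,\mathbf 1\{L_{t-i}>i\text{ for some }i\ge0\},\qquad b=2d+3d/\ell.$$
Restricting to $i<\tau$ changes $z_t$ with probability at most $\mathbb E(L_0-\tau)^+$. Thus $\psi_m(\tau)\le2b\,(\mathbb E(L_0-\tau)^+)^{1/m}$, which is summable for every $m$. Fix $p$ so small that $\mathbb Ez_0\le b\,\mathbb EL_0\le\rho$.

For $\eta\ge e^{-\chi(\beta)}$, the independent events $\{L_t\ge\lceil1/\eta\rceil\}$ have probability at least $pe^{-\beta H/4}$. Each produces an interval of duration in $[1,2]$ on which $z=b$. For large $k$, with high probability one such interval lies within the last $e^{\beta H/2}/\eta$ steps. Lemma 12(b) applies again. ∎

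## 4 Quantitative bounds on large deviations of L-mixing sums

The following result is the source of the exponent $\gamma$ in Theorem 1. It shows that, up to logarithmic factors, no admissible stream produces large averages more often than a burst process does.

**Theorem 13.** *Let $z$ be stationary with $\Psi_m,\mathcal M_q\le\sigma$. Let $\varphi$ be real-valued and 1-Lipschitz, with $\mathbb E\varphi(z_0)=0$. For every power of two $N$ and every $\epsilon\in(0,1]$,*
$$\mathbb P\Big(\Big|\sum_{t<N}\varphi(z_t)\Big|>\epsilon N\Big)\le C(1+\log_2N)^{2\gamma+1}\epsilon^{-2\gamma}N^{-\gamma}.$$

**Proof of Theorem 13.** Extend $\varphi$ to a 1-Lipschitz function on the ambient space. Let $\Gamma_r$ be the law of $S_r=\sum_{t<r}\varphi(z_t)$. The variable
$$\hat S=\sum_{t=r}^{2r-1}\varphi\big(\mathbb E[z_t\mid\mathcal F^+_{r-1}]\big)$$
is independent of $S_r$, and $\|S_{2r}-S_r-\hat S\|_m\le\sigma$. By stationarity, both $\Gamma_{2r}$ and $\Gamma_r*\Gamma_r$ are therefore within $W_m$-distance $\sigma$ of $\Gamma_r*\mathcal L(\hat S)$.

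So these two laws have a coupling whose difference $Y$ is centered and satisfies $\|Y\|_m\le2\sigma$. Also $\|Y\|_q\le8r\sigma$, because $\|\varphi(z_0)\|_q\le2\sigma$. Since $\gamma/m+1/q=1$, Hölder's inequality gives
$$\mathbb E|Y|^{\gamma+1}\le\|Y\|_m^\gamma\|Y\|_q\le Cr.$$

Summing $N/(2r)$ independent copies of this coupling couples $\Gamma_{2r}^{*N/(2r)}$ with $\Gamma_r^{*N/r}$. The difference is a sum of independent centered variables $Y_i$ with
$$\sum_i\mathbb EY_i^2\le CN,\qquad\sum_i\mathbb E|Y_i|^{\gamma+1}\le CN.\tag{8}$$
The law $\Gamma_1^{*N}$ is itself the law of a sum satisfying (8).

The Fuk–Nagaev inequality [23] states that independent centered variables satisfy, for all $y,\kappa>0$,
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>y\Big)\le\sum_i\mathbb P(|Y_i|\ge y/\kappa)+2\Big(e\kappa y^{-2}\sum_i\mathbb EY_i^2\Big)^\kappa.$$
Take $\kappa=\gamma$, $L=1+\log_2N$ and $y=\epsilon N/L$. By (8) and $\gamma+1\le2\gamma$, the right side is at most $C(L/\epsilon)^{2\gamma}N^{-\gamma}$.

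Now pass from $\Gamma_1^{*N}$ to $\Gamma_N$ through $r=1,2,4,\dots,N/2$. Each coupling raises the threshold by $y$ and adds one such error probability. There are $L$ terms in total, which proves the claim. ∎

## 5 Limitations

Theorem 1 is proved for bounded polyhedra, while [1] also allows unbounded ones. Its polynomial factor has degree proportional to $n$. The exponents are therefore exact in fixed dimension, and [1] can be the better bound when $n$ is large compared with $\beta$.

The exponents describe guarantees that are uniform over a class of data. The streams in Theorems 2 and 5(a) depend on the step sizes. For one fixed stream the extra cost is subexponential, and Theorem 5(b) shows that no explicit subexponential bound covers all streams. The lower bounds do not cover gradient clipping, data-dependent step sizes, or a varying temperature.

## 6 Conclusions and future work

We determined the exponential order of the bias constant and of the iteration count for projected Langevin algorithms with L-mixing data. The relaxation time $e^{\beta H}$ multiplies only the rate of rare bursts in the data. All other errors are amplified by a factor polynomial in $\beta$. Natural next steps are unbounded constraint sets, bounded data too weak to cross a barrier unaided, and algorithms that detect and discard bursts.

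## References

[1] Y. Zheng, A. Lamperski. Constrained Langevin algorithms with L-mixing external random variables. NeurIPS, 2022.

[2] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.

[3] N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis, Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully non-convex case. arXiv:1905.13142.

[4] S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. Discrete Comput. Geom., 2018.

[5] A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. COLT, 2021.

[6] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

[7] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal., 1989.

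[8] A. Eberle. Reflection couplings and contraction rates for diffusions. Probab. Theory Related Fields, 2016.

[9] P. Imkeller, I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. Stochastic Process. Appl., 2006.

[10] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

[11] D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

[12] D. Sarkar, A. Chakrabartty, V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.

[13] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. Numer. Math., 1993.

[14] E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. arXiv:1410.1431.

[15] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.

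[16] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[17] W. Liu, H. Xiao, W. B. Wu. Probability and moment inequalities under dependence. Statist. Sinica, 2013.

[18] J. Dedecker, C. Prieur. Coupling for τ-dependent sequences and applications. J. Theoret. Probab., 2004.

[19] M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. Ann. Probab., 2005.

[20] P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics, 1991.

[21] L. Gerencsér. On a class of mixing processes. Stochastics, 1989.

[22] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J., 1979.

[23] D. Kh. Fuk, S. V. Nagaev. Probability inequalities for sums of independent random variables. Theory Probab. Appl., 1971.

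[24] D. L. McLeish. A maximal inequality and dependent strong laws. Ann. Probab., 1975.

## Appendix A. Weighted bounds for the reflected diffusion

**Proof of Lemma 6.** For $0<s\le\min\{D,1/\beta\}$, let $K(x,s)=\{y\in K:|y-x|\le s\}$. This set contains $x+(s/D)(K-x)$, and $V$ varies on it by a bounded factor. The density of $\pi$ is $1/(ZV)$, where $Z=\int_KV^{-1}\le\operatorname{vol}K$. Hence
$$\pi(K(x,s))\ge cs^n/V(x).\tag{9}$$
Integrating near a minimizer gives $Z\ge c\beta^{-n}$. Thus $\pi(V)=\operatorname{vol}K/Z\le C\beta^n$.

*Step 1: nearby starting points.* We claim that, for bounded $u$ and $|x-y|\le\beta^{-2}$,
$$|Pu(y)-Pu(x)|\le C\beta^2|x-y|\big(P|u|(x)+e^{-\beta^2/8}\|u\|_\infty\big).\tag{10}$$
Run $X$ from $x$. Run a reflected process $Y$ from $y$ with the same noise and with drift
$$-\nabla\bar f(X_t)+\beta|x-y|\frac{X_t-Y_t}{|X_t-Y_t|}$$
until the two meet, and set $Y=X$ afterwards. By convexity, reflection cannot increase $|X_t-Y_t|$. So the processes meet by time $1/\beta$, and the drift of $Y$ differs from $-\nabla\bar f(Y_t)$ by at most $(\beta+\ell)|x-y|\le2\beta|x-y|$.

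Put $s=\beta|x-y|\le1/\beta$. Girsanov's theorem gives $Pu(y)=\mathbb E[\mathcal R\,u(X_{1/\beta})]$. Here $\mathcal R=e^{M-\langle M\rangle/2}$, where $M$ is the terminal value of a continuous martingale with $\langle M\rangle\le2s^2$. On $\{|M|\le\beta s\}$, we have $|\mathcal R-1|\le C\beta s$. The complement has probability at most $2e^{-\beta^2/4}$, and $\|\mathcal R-1\|_2^2\le e^{2s^2}-1\le Cs^2$. Cauchy–Schwarz on the complement proves (10).

In particular, for $u\ge0$ and $|x-y|\le\beta^{-2}$,
$$Pu(x)\le CPu(y)+Ce^{-\beta^2/8}\|u\|_\infty.\tag{11}$$
Take $u=P^{j-1}V$ and average over $y\in K(x,\beta^{-2})$ with respect to $\pi$. By invariance and (9),
$$P^jV(x)\le C\beta^{2n}V(x)\pi(V)+1.$$
This proves (b).

*Step 2: flux through a level set.* We next show that
$$[Pu]\le C\beta^{2n+2}\|(I-P)u\|_1+C\beta^2e^{-\beta^2/8}\operatorname{osc}u.\tag{12}$$
Fix $x$, let $t$ be a median of $u$ under $P(x,\cdot)$, and put $S=\{u>t\}$. By reversibility,
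$$\pi(dy)P^2(y,dy')=\int\pi(dx')P(x',dy)P(x',dy').$$
This measure is symmetric, so the integral of $u(y)-u(y')$ over $S\times S$ vanishes. Therefore
$$\begin{aligned}2\|(I-P)u\|_1&\ge\int_S(I-P^2)u\,d\pi\\&=\iint_{S\times S^c}(u(y)-u(y'))\,\pi(dy)P^2(y,dy')\\&\ge\int P\big((u-t)^+\big)(x')\,P(x',S^c)\,\pi(dx').\end{aligned}$$
Since $P(x,S^c)\ge1/2$, (11) gives $P(x',S^c)\ge c$ for $x'\in K(x,\beta^{-2})$. Repeating the argument for $-u$ yields
$$\int_{K(x,\beta^{-2})}P|u-t|\,d\pi\le C\|(I-P)u\|_1.$$
By (9) and (11),
$$P|u-t|(x)\le C\beta^{2n}V(x)\|(I-P)u\|_1+Ce^{-\beta^2/8}\operatorname{osc}u.$$
Applying (10) to $u-t$ proves (12).

*Step 3: time derivatives.* If $\|g\|_1\le1$ and $\|g\|_\infty\le e^{(GD+1)\beta}$, then
$$\|(I-P)P^jg\|_1\le C\beta/(j+1).\tag{13}$$
This is clear for $j=0$. Otherwise take $|\phi|\le1$. The diffusion semigroup is self-adjoint and contractive on $L^2(\pi)$. By the spectral theorem, $F(\zeta)=\pi(\phi\,P^\zeta g)$ is analytic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and bounded by $\|g\|_\infty$. On the positive axis, $|F|\le\|g\|_1\le1$.

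The three-lines theorem in the variable $\log\zeta$ gives
$$|F(\zeta)|\le\exp\big((GD+1)\beta\,|\arg\zeta|\big).$$
So $|F|\le C$ on the sector $|\arg\zeta|\le1/\beta$. Cauchy's estimate gives $|F'(t)|\le C\beta/t$ for $t>0$. Integrating over $[j,j+1]$ and optimizing over $\phi$ proves (13).

*Step 4: mixing.* Let $x^\circ$ minimize $\bar f$. Any $x$ is joined to $x^\circ$ by a path on which $\bar f\le\bar f(x)+H+1/\beta$. Cover $K$ by $C\beta^n$ closed cubes of diameter $1/\beta$. Repeatedly jump to the last point of the path that shares a cube with the current point. Each cube is used at most once. This gives a polygon in $K$ of length at most $C\beta^{n-1}$, on which $V\le Ce^{\beta H}V(x)$.

Consequently $|u(x)-u(x^\circ)|\le C\beta^ne^{\beta H}V(x)[u]$. Integrating gives
$$\|u-\pi(u)\|_1\le C\beta^{2n}e^{\beta H}[u].$$

Fix $x$, and let $g$ be the $\pi$-density of $\pi$ conditioned on $K(x,\beta^{-3})$. By (9), it satisfies the hypotheses of (13). The last display, (12) and (13) give
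$$\|P^{J_0}g-1\|_1\le C\beta^{4n+3}e^{\beta H}/J_0+e^{-\beta^2/9}\le C/\beta.$$
By reversibility, $P^{J_0}g$ is the density of $(g\pi)P^{J_0}$. By (10), the total variation distance between $P(x,\cdot)$ and $(g\pi)P$ is at most $C/\beta$. Thus $P^{J_0}(x,\cdot)$ is within $C/\beta\le1/4$ of $\pi$ for every $x$. This proves (a).

*Step 5: summation.* Let $|g|\le V$. Apply (13) to $g/\pi(V)$ and use (12) to get
$$[P^{j+1}g]\le C\beta^{3n+3}/(j+1)+e^{-\beta^2/9}.$$
Since $\log J_1\le C\beta$, the terms with $j<J_1$ sum to at most $C\beta^{3n+4}$. For the others, (12) gives $[P^{j+1}g]\le C\beta^{2n+2}\operatorname{osc}(P^jg)$. By (a), their sum is at most $C\beta^{2n+2}J_0e^{GD\beta}2^{-\beta^2}\le1$. This proves (c). ∎

**Proof of Lemma 7.** Apply (5) with $g=V$. Accuracy and Lemma 6(c) give
$$\lambda_j(V)\le\lambda_0(P^jV)+C\beta^{-3n-1}\max_{i<j}\lambda_i(V).$$
The first claim follows by induction from Lemma 6(b).

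For $j\ge J_1$, Lemma 6(a) gives $P^jV\le\pi(V)+1$. Substituting this and the first claim into the display yields
$$\lambda_j(V)\le C\beta^n+\tfrac12\lambda_0(V).$$
If $j\ge J_2$, split the kernels into $\lceil\beta^2\rceil$ consecutive groups of length at least $J_1$ and iterate. The result is at most $2C\beta^n+2^{-\beta^2}e^{GD\beta}$. ∎

## Appendix B. Discretization and averaging bounds

**Proof of Lemma 8.** Drive the algorithm and $X$ by the same Brownian motion, both starting at $x$. Note that $1/\beta\le N\eta\le1/\beta+\eta\le2/\beta$. The piecewise constant interpolation of the iterates is the image under $\mathcal S$ of the input
$$x+B_{k\eta}-\eta\sum_{i<k}(\nabla\bar f+\xi_i)(x_i),\qquad k\eta\le t<(k+1)\eta.$$
Let
$$E=\max_{k\le N}|x_k-X_{k\eta}|,\qquad M=\max_{k\le N}\Big|\eta\sum_{i<k}\xi_i(X_{i\eta})\Big|.$$
Replace $x_i$ by $X_{i\eta}$ in the input and use (4). This shows that it differs from the input of $X$ by at most $2\ell E/\beta+M+C\omega(\eta)$ on $[0,N\eta]$. For $\beta\ge4\ell L_K$, (1) and (4) give
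$$|x_N-X_{1/\beta}|\le C(M+\omega(\eta)).$$

Comparison with a constant path also gives
$$\max_{k\le N}|x_k-x|+|X_{1/\beta}-x|\le C(1+Y)/\beta,\qquad Y=\beta\sup_{t\le2/\beta}|B_t|.\tag{14}$$
The law of $Y$ does not depend on $\beta$ and has Gaussian tails. On the segment from $x_N$ to $X_{1/\beta}$, we have $V\le V(x)e^{C(1+Y)}$. Hence
$$|u(x_N)-u(X_{1/\beta})|\le C[u]V(x)e^{CY}(M+\omega(\eta)).$$
Take expectations and apply Cauchy–Schwarz and (4). ∎

**Proof of Lemma 9.** We use McLeish's martingale decomposition [24]. Put
$$\xi_i=\xi(y_i,z_{t_0+i}),\qquad\mathcal H_j=\sigma(z_t:t\le t_0+j)\vee\mathcal G.$$
We first show that
$$\|\mathbb E[\xi_i\mid\mathcal H_{i-\tau}]\|_2\le2\ell\psi_2(\tau),\qquad0\le\tau\le i+1.\tag{15}$$

Let $t=t_0+i$. If $\tau>t$, the conditional expectation is zero. Otherwise $\hat z=\mathbb E[z_t\mid\mathcal F^+_{t-\tau}]$ is independent of $\mathcal A=\sigma(z_s:s\le t-\tau)$, so
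$$W_1\big(\mathcal L(z_t\mid\mathcal A),\mathcal L(z_t)\big)\le\mathbb E[|z_t-\hat z|\mid\mathcal A]+\mathbb E|z_t-\hat z|.$$
Each $\xi(y,\cdot)$ is centered and $\ell$-Lipschitz, and $y_i$ is $\mathcal H_{i-\tau}$-measurable. Therefore $|\mathbb E[\xi_i\mid\mathcal H_{i-\tau}]|$ is at most $\ell$ times the right side. This proves (15).

Now write
$$\xi_i=\mathbb E[\xi_i\mid\mathcal H_{-1}]+\sum_{\tau=0}^i\big(\mathbb E[\xi_i\mid\mathcal H_{i-\tau}]-\mathbb E[\xi_i\mid\mathcal H_{i-\tau-1}]\big).$$
The first terms contribute at most $2\ell\Psi_2$ in total. For fixed $\tau$, the remaining terms are martingale differences in $i$, with $L^2$ norms at most $2\ell\psi_2(\tau)$. By Doob's inequality, they contribute at most $4\ell\psi_2(\tau)\sqrt N$. Sum over $\tau$ and use $\Psi_2\le\Psi_m\le\sigma$. ∎

## Appendix C. Well depths and exit times

**Proof of Proposition 4.** Fix $x,y\in K$ and $\epsilon>0$. Let $x'$ minimize $\bar f$ on the component of $\{\bar f<\bar f(x)+\epsilon\}$ that contains $x$. The minimum exists because the part of this component where $\bar f\le\bar f(x)$ is compact. Define $y'$ in the same way.

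Both points are local minimizers on $K$, so $(x'-y')^\top(\nabla\bar f(x')-\nabla\bar f(y'))\le0$. The hypothesis forces $|x'-y'|<R$. On the segment between them, smoothness gives
$$\bar f\le\max\{\bar f(x'),\bar f(y')\}+\ell R^2/8.$$
The two components are path connected. Thus $h(x,y)\le\max\{\bar f(x),\bar f(y)\}+\ell R^2/8+\epsilon$, which proves the upper bound.

For the examples, take any $K$ with $D<R$, so that the hypothesis holds trivially. Let $\bar x$ be the midpoint of a diameter and $u$ its unit direction. Set $\bar f(x)=-\frac{\ell'}2(u^\top(x-\bar x))^2$ with $0<\ell'<\ell$. Every path between the ends of the diameter meets $\{\bar f=0\}$. Hence $H\ge\ell'D^2/8$. Let $\ell'\uparrow\ell$ and $D\uparrow R$. ∎

**Proof of Lemma 11.** Put $\rho=(H-\theta)/(4G)$. The starting point lies in $U$ and satisfies $\bar f\le h-H+G\rho\le h-3H/4$.

(a) By Lemma 8, the block kernels are accurate. By Lemma 7 and Markov's inequality, the iterate at the end of any block satisfies
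$$\mathbb P(\bar f\ge h-s)\le C\beta^{3n}e^{-\beta(H-G\rho-s)}.\tag{16}$$
For $s=G\rho$, the exponent is $-\beta(H+\theta)/2$. There are at most $\beta e^{\beta\theta}+1$ blocks. So with high probability every block ends below level $h-G\rho$.

By (14), the probability that a given block moves the iterate by $\rho$ or more is at most $Ce^{-c\beta^2}$. With high probability this never happens. Each iterate is then joined to the start of its block by a segment in $\{\bar f<h\}$, so all iterates lie in $U$. Finally, apply (16) with $s=H/2$ to the last completed block. It shows that $\bar f(x_k)\le h-H/2+G\rho\le h-H/4$ with high probability.

(b) By (L), there is a level $h'\in(h-3H/4,h-H/2)$ that contains no stationary point. The set $A=U\cap\{\bar f\le h'\}$ is compact and contains the starting point.

Let $\Phi_t$ be the reflected gradient flow without noise. It is continuous in its starting point, and $\frac d{dt}\bar f(\Phi_t)=-|\dot\Phi_t|^2$ almost everywhere. Hence it preserves $A$. By compactness, $\bar f\circ\Phi_1\le h'-\kappa$ on $A$ for some $\kappa\in(0,H/4)$.

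Over $\lceil1/\eta\rceil$ steps, (1) and the discrete Grönwall inequality keep the algorithm within $C(\eta+\sup_{t\le2}|B_t|)$ of the flow. For $\eta\le\bar\eta$ small enough, this distance is below $\kappa/G$ except with probability $Ce^{-c\beta}$. In that case, an iterate that starts in $A$ stays in $U'$ and ends in $A$. A union bound over at most $e^{\bar c\beta}+1$ such periods, with $\bar c=c/2$, proves the claim. There are only two possible wells, so $\bar\eta$ and $\bar c$ can be chosen independently of $\beta$ and $\theta$. ∎

**Proof of Lemma 12.** Choose $\rho\in(0,d/2)$ so that $d'=d-2\rho$ satisfies $\ell d'^2/2>\theta$. Write $\zeta_k=\sqrt{2\eta_k/\beta}\,\hat w_k$.

In case (b), the steps of the given interval satisfy $x_{k+1}\ge\min\{d,\ x_k+3d\eta_k/s+\zeta_k\}$. Iterating shows that the interval ends at a point at least $d-2\sup_{t\le2}|B_t|$. In both cases, we may therefore restart at a point $x_0\ge d-\rho$, with remaining duration $S\le2e^{\beta\theta}$.

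Since $z_k\ge0$ and $\mathbb Ez_0\le\rho$, induction gives $x_k-\rho\ge u_k$, where
$$u_0=d',\qquad u_{k+1}=\min\{d',\ (1+\eta_k\ell)u_k+\zeta_k\}.$$
Let $\tau$ be the first index with $u_k\le0$, or the final index if there is none. Let $o_k=((1+\eta_k\ell)u_k+\zeta_k-d')^+$ be the overshoot. Then
$$\sum_{k<\tau}o_k=u_0-u_\tau+\sum_{k<\tau}(\eta_k\ell u_k+\zeta_k).$$
We have $-u_\tau\le\max_k|\zeta_k|$ and $\mathbb E\max_k\zeta_k^2\le2S/\beta$. Optional stopping therefore gives $\mathbb E\sum_{k<\tau}o_k\le C(1+S)$.

Let $\phi(u)$ be the probability that a standard Gaussian exceeds $\sqrt{\beta\ell}\,u$. For $u\ge0$,
$$\mathbb E\phi\big((1+\eta_k\ell)u+\zeta_k\big)=\phi\Big(\frac{(1+\eta_k\ell)u}{\sqrt{1+2\eta_k\ell}}\Big)\le\phi(u).$$
Convexity of $\phi$ on $[0,\infty)$ gives $\phi(\min\{d',y\})\le\phi(y)+|\phi'(d')|(y-d')^+$. Summing up to $\tau$, we obtain
$$\tfrac12\mathbb P(u_\tau\le0)\le\mathbb E\phi(u_\tau)\le\phi(d')+C(1+S)|\phi'(d')|\le C\sqrt\beta\,e^{\beta(\theta-\ell d'^2/2)}.$$
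The right side tends to zero, so $x_T>0$ with high probability. ∎
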